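# Asymptotic normality, exact rates and differentiability of the minimum weighted covariance determinant estimator

Claude

*Autonomous unpublished manuscript*

**Abstract** The minimum weighted covariance determinant estimator weights $p$-variate observations by the ranks of their Mahalanobis distances. Its published asymptotic variances rest on a conjecture of Fréchet differentiability. We consider distributions that have a positive $C^1$ density on their central part and at which the objective function has a unique, nondegenerate minimum. We prove asymptotic normality for every integrable weight function $h\ge0$ that trims the largest distances and satisfies $\int h^2(u)u^{2/p}du<\infty$. For $p\ge2$ this condition is also necessary for joint $\sqrt n$-consistency of location and shape, and we find the exact joint rate for every trimming weight measure. At smooth unimodal elliptical models we correct the scale part of the published influence function. For piecewise continuous weights with $h(u)=o(u^{-1/p})$ at zero, the functional is Fréchet differentiable in total variation at these models if and only if $h$ has no jump. The conjecture therefore fails for the proposed weights, although the estimators are asymptotically normal.

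**Keywords** Robust estimation · rank weights · influence function · rate of convergence

## 1 Introduction

A single outlier can ruin the sample mean and covariance matrix, and with them any multivariate method that uses them. A standard replacement is the minimum covariance determinant (MCD) estimator of Rousseeuw (1984). Inference based on such an estimator requires its limiting distribution. Butler et al. (1993) obtained this for the MCD location at elliptical models, and Croux and Haesbroeck (1999) computed the influence function of the MCD scatter. Cator and Lopuhaä (2010, 2012) proved joint asymptotic normality at general distributions. In contrast, the minimum volume ellipsoid (MVE) converges at the rate $n^{-1/3}$ (Davies 1992).

Roelant, Van Aelst and Willems (2009), henceforth RVW, replaced the zero-one weights of the MCD by a function $h$ of the ranks of the distances. This gives the minimum weighted covariance determinant (MWCD) estimator. They derived its influence function at elliptical models (their Proposition 6). They left asymptotic normality open, and computed efficiencies under the conjecture that the functional is Fréchet differentiable. Kalina (2022) and Kalina and Tichavský (2022) proposed adaptive and regularized variants. Limit theorems for rank weights are known in regression (Hössjer 1994) and for univariate location (Mašíček 2004). We know of none for the multivariate MWCD beyond the MCD.

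We strengthen the influence function result of RVW to an asymptotic linear representation, valid beyond elliptical models. The weight function need not be monotone, bounded or continuous. For $p\ge2$ our condition on it is necessary and sufficient, and when it fails we determine the slower rate. We also settle the conjecture and correct the influence function of the scatter matrix. Throughout we require a $C^1$ density on the central part of the distribution. For the MCD alone, Cator and Lopuhaä need less smoothness.

Section 2 gives the definitions. Section 3 treats asymptotic normality and rates. Section 4 deals with the influence function and the conjecture, and Section 5 with efficiency. Section 6 gives examples and Section 7 concludes. All proofs are in the Appendix.

## 2 The estimator

A *weight measure* is a probability measure $\nu$ on $(0,1)$ whose support has maximum $\beta=1-\alpha<1$. If $\nu$ has a density, we denote it by $h$ and take $h=0$ on $(\beta,1)$.

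We write a shape matrix as $e^B$, with $B$ symmetric and $\operatorname{tr}B=0$. Put $\theta=(m,B)$, $|\theta|^2=|m|^2+\operatorname{tr}B^2$ and
$$d_\theta(x)=(x-m)^Te^{-B}(x-m).$$
Let $G_{\theta,H}$ and $Q_{\theta,H}$ be the distribution function and the left-continuous quantile function of $d_\theta(X)$ for $X\sim H$.

**Definition 1** The MWCD functional $\theta(H)=(m,B)$ is any minimizer of
$$D(\theta,H)=\int Q_{\theta,H}(u)\,d\nu(u).$$
The location, shape and scatter functionals are $\mu(H)=m$, $V(H)=e^B$ and $\Sigma(H)=D(\theta(H),H)V(H)/c_\nu$, where $c_\nu>0$ is a consistency factor.

When $\nu$ and $H$ have densities, this is the functional of RVW. The estimator $\hat\theta_n$ is a measurable choice of $\theta(F_n)$, where $F_n$ is the empirical distribution of an i.i.d. sample $X_1,\dots,X_n$ from $F$. It minimizes
$$D_n(\theta)=\sum_i v_i\,d_{(i)}(\theta),\qquad v_i=\nu\big(\big(\tfrac{i-1}n,\tfrac in\big]\big),$$
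where the $d_{(i)}(\theta)$ are the ordered values of $d_\theta(X_j)$. A uniform $\nu$ corresponds to the MCD and a point mass to the MVE. RVW use the scores $h(i/(n+1))/n$ in place of $v_i$; these are treated in Proposition 1.

We drop $F$ from the notation $G_\theta$, $Q_\theta$, $D(\theta)$.

**Condition F**

1. Every hyperplane has $F$-mass less than $\beta$, and $D$ has a unique minimizer. After a volume preserving affine transformation, we take it to be $\theta=0$.
2. There is a $t_1$ with $G_0(t_1)>\beta$ such that $F$ has a positive $C^1$ density $f$ on a neighborhood of $\{|x|^2\le t_1\}$.
3. The Hessian $\Lambda$ of $D$ at $0$ is positive definite.

Part 2 implies that $D$ is $C^2$ near $0$ (see the Appendix). No smoothness or moments are required outside the neighborhood in part 2.

**Condition W** The measure $\nu$ has a density $h$ with $\int_0^1h^2(u)u^{2/p}\,du<\infty$.

## 3 Asymptotic normality and rate of convergence

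Put $\xi_\theta=\nabla_\theta d_\theta$, so that $\xi_0(x)=-(2x,\ xx^T-|x|^2I/p)$. Further put
$$b_\theta(t)=E[\xi_\theta(X)\mid d_\theta(X)=t],\qquad \kappa_\theta=b_\theta\circ Q_\theta,\qquad w=h\circ G_0 .$$
Define
$$\psi(x)=w(|x|^2)\{\xi_0(x)-b_0(|x|^2)\}+\int\kappa_0'(u)\big(u-1\{|x|^2\le Q_0(u)\}\big)h(u)\,du,$$
$$\chi(x)=\int_0^\infty w(t)\big(G_0(t)-1\{|x|^2\le t\}\big)\,dt .$$

**Proposition 1** *Under Conditions F and W, the functions $\psi$ and $\chi$ are centered and square integrable, and*
$$\hat\theta_n=-\frac1n\sum_{j=1}^n\Lambda^{-1}\psi(X_j)+o_P(n^{-1/2}),\qquad D_n(\hat\theta_n)=D(0)+\frac1n\sum_{j=1}^n\chi(X_j)+o_P(n^{-1/2}).$$
*Hence the location, shape and scatter estimators are jointly asymptotically normal. The same expansions hold for the scores $h(i/(n+1))/n$ if $h$ has bounded variation, or is non-increasing and square integrable.*

The last sentence covers all three weight functions used by RVW.

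We now drop Condition W. Put $\rho_i=(i/n)^{1/p}$ for all integers $i\ge1$. For a dyadic number $\eta\in2^{\mathbb Z}$, form the blocks
$$I_l=\{i:\ l\eta\le\rho_i<(l+1)\eta\},$$
and define
$$A_n(\eta)^2=\sum_{l\ge1,\ I_l\neq\emptyset}\frac1{|I_l|}\Big(\sum_{i\in I_l}v_i\rho_i\Big)^2,\qquad \delta_n=\min\{\eta\in2^{\mathbb Z}:A_n(\eta)\le\eta\}.$$
The sequence $\delta_n$ depends only on $\nu$ and $p$.

**Proposition 2** *Let $p\ge2$, let $\nu$ be any weight measure, and assume Condition F. Then $\delta_n\to0$ is the exact rate of $\hat\theta_n$, in the sense that*
$$\hat\theta_n=O_P(\delta_n),\qquad \liminf_{n\to\infty}P(|\hat\theta_n|>\varepsilon\delta_n)>0\quad\text{for some }\varepsilon>0 .$$
*If Condition W fails, then $\sqrt n\,\delta_n\to\infty$. Consequently the following are equivalent:*

1. *Condition W holds.*
2. *$\sqrt n\,\hat\theta_n$ is asymptotically normal.*
3. *$\sqrt n\,\hat\theta_n$ is bounded in probability.*

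## 4 Influence function and Fréchet differentiability

We turn to elliptical models. By affine equivariance we may assume the following.

**Condition E** $F$ has density $g(|x|^2)$, where $g\in C^1[0,\infty)$ and $g'<0$.

This is the model of RVW with $g'$ continuous. Put $\lambda=-g'/g$, $q=Q_0(\beta)$, $c_\nu=D(0)$ and
$$\gamma_1=\frac2p\int Q_0\,\lambda(Q_0)\,d\nu,\qquad \gamma_2=\frac2{p(p+2)}\int Q_0^2\,\lambda(Q_0)\,d\nu .$$

**Proposition 3** *Condition E implies Condition F for every weight measure. Moreover $b_0=0$ and $\Lambda(m,B)=(2\gamma_1m,\gamma_2B)$.*

Thus, under Conditions E and W, the linear terms of the three estimators are averages of
$$IF_\mu(x)=\frac{w(|x|^2)}{\gamma_1}\,x,\qquad IF_V(x)=\frac{w(|x|^2)}{\gamma_2}\Big(xx^T-\frac{|x|^2}pI\Big),\qquad IF_\Sigma(x)=IF_V(x)+\frac{\chi(x)}{c_\nu}I. \tag{1}$$

Let $\|H-F\|=\sup_A|H(A)-F(A)|$. We call $T$ *Fréchet differentiable* at $F$ if $T(H)-T(F)=L(H-F)+o(\|H-F\|)$ for a linear map $L$. If this fails, it also fails for every distance bounded by a multiple of $\|H-F\|$. Examples are the Kolmogorov, Prokhorov and bounded Lipschitz distances.

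**Proposition 4** *Assume Condition E. Let $h$ be continuous on $(0,1)$ except for finitely many jumps, with $u^{1/p}h(u)\to0$ as $u\downarrow0$. Let $T$ be $\mu$, $V$ or $\Sigma$.*

*(a) If the distribution $K$ gives no mass to the spheres on which $w(|x|^2)$ jumps, then*
$$T((1-\varepsilon)F+\varepsilon K)=T(F)+\varepsilon\int IF_T\,dK+o(\varepsilon).$$
*In particular, (1) gives the influence functions off these spheres.*

*(b) If $h$ has no jump, then $T(H)=T(F)+\int IF_T\,dH+o(\|H-F\|)$.*

*(c) If $h$ has a jump, then $\mu$ is not Fréchet differentiable at $F$. This holds for every choice of minimizers, even if $H$ is restricted to distributions with a density.*

The decreasing, increasing and zero-one weights of RVW satisfy these assumptions, and all three jump at $1-\alpha$. By (c), the conjecture is false for each of them.

In the notation of RVW, $\gamma_1=-2c_2$ and $\gamma_2=-2c_4$. So (1) confirms their location and shape formulas. The scale part is different. For $t=|x|^2\le q$, their equation (28) makes $\operatorname{tr}IF_\Sigma$ differ from its value outside the ball by a multiple of $(q-t)w(t)$. By (1), the difference is a nonzero multiple of $\int_t^qw$.

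Suppose that $w$ is continuous on $(0,q]$ with $w(q)>0$. If the two expressions agree, letting $t\uparrow q$ shows that $(q-t)w(t)=\int_t^qw$ for all $t<q$, so $w$ is constant. Their scale term therefore needs correction for both non-constant weights. The cause is that their derivation holds $h\circ G_0$ fixed, whereas contamination also changes the ranks.

## 5 Efficiency

Under Conditions E and W, Propositions 1 and 3 give
$$\mathrm{ASV}(\mu_i)=\frac{E[w^2(|X|^2)|X|^2]}{p\gamma_1^2},\qquad \mathrm{ASV}(V_{ij})=\mathrm{ASV}(\Sigma_{ij})=\sigma_1:=\frac{E[w^2(|X|^2)|X|^4]}{p(p+2)\gamma_2^2}\quad(i\ne j),$$
$$\mathrm{ASV}(V_{ii})=\Big(2-\frac2p\Big)\sigma_1,\qquad \mathrm{ASV}(\Sigma_{ii})=\Big(2-\frac2p\Big)\sigma_1+\frac{E\chi^2(X)}{c_\nu^2}.$$
The last formula replaces the one of RVW for the diagonal of the scatter matrix. Since $Q_0(u)\asymp u^{2/p}$ on $(0,\beta]$, Condition W says exactly that the formula for $\mathrm{ASV}(\mu_i)$ is finite.

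For fixed $\alpha$, the Cauchy–Schwarz inequality shows that $\mathrm{ASV}(\mu_i)$ and $\sigma_1$ are both minimized precisely when $w\propto\lambda$ almost everywhere on $(0,q]$. At the normal model this is the MCD.

## 6 Examples

We evaluate the rate in Proposition 2 in three cases, with $p\ge2$ and under Condition F.

*A point mass at $\beta$.* One block carries all the weight, so $A_n(\eta)^2\asymp1/(n\eta)$ for small $\eta\ge1/n$. This gives the known MVE rate $n^{-1/3}$.

*An increasing weight.* Let $h(u)\propto(\beta-u)^{-\gamma}$ on $(0,\beta)$, with $1/2<\gamma<1$. The $j$th block from $\beta$ has weight of order $\eta^{1-\gamma}j^{-\gamma}$. Hence $A_n(\eta)^2\asymp\eta^{1-2\gamma}/n$ for small $\eta\ge1/n$, and $\delta_n\asymp n^{-1/(1+2\gamma)}$. Every exponent between those of the MVE and the MCD occurs.

*A decreasing weight.* Let $h(u)\propto u^{-\gamma}$ on $(0,\beta]$, with $0<\gamma<1$. Condition W holds if and only if $\gamma<1/2+1/p$. For $\gamma>1/2+1/p$ we have $A_n(\eta)^2\le\sum v_i^2\rho_i^2\asymp v_1^2\rho_1^2$. The index $1$ forms its own block when $\eta$ is below a small multiple of $n^{-1/p}$. Hence $\delta_n\asymp n^{-(1+1/p-\gamma)}$. For $p\ge4$ this can be slower than the MVE rate.

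## 7 Conclusion

In fixed dimension $p\ge2$ and under Condition F, one integral of the weight function decides whether the MWCD estimator is $\sqrt n$-consistent and asymptotically normal. At smooth unimodal elliptical models, the jump in the weights proposed by RVW destroys Fréchet differentiability but not asymptotic normality. Our results concern global minimizers. They do not cover local solutions of the C-step algorithm, and they do not identify the limit law when Condition W fails.

## Appendix

Several ideas below are classical. We use the conditional independence of concomitants of order statistics (Bhattacharya 1974) and the $L^2$ approximation of rank scores (Hájek 1961). We express the derivative of a quantile as a conditional mean, as in Gouriéroux et al. (2000). Rates come from balancing noise against quadratic drift, as in Kim and Pollard (1990).

We write $\|\cdot\|_k$ for the $L^k$ norm, with $k\ge2$. Positive constants $c,C$ may depend on $F,\nu,p,k$, but not on $n$, $\theta$ or the block length.

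We use the following chaining bound (van der Vaart and Wellner 1996, Theorem 2.2.4). If $Y$ is a continuous process on $\{|\theta|\le\delta\}$ and $k>2\dim\theta$, then
$$\|Y(\theta)-Y(\theta')\|_k\le A\Big(\frac{|\theta-\theta'|}\delta\Big)^{1/2}\ \text{for all }\theta,\theta'\quad\Longrightarrow\quad E\sup_{|\theta|\le\delta}|Y(\theta)-Y(0)|\le CA. \tag{2}$$

### Preliminaries

Assume Condition F. Choose $\beta<\beta_1<\beta_2$ and a small closed ball $\Theta$ about $0$ such that, for $\theta\in\Theta$, we have $G_\theta(t_1)>\beta_2$ and $\{d_\theta\le t_1\}$ lies where $f$ is positive and $C^1$.

Write $x=m+re^{B/2}z$, with $|z|=1$ and $r^2=t\le t_1$. Then
$$G_\theta'(t)=\tfrac12t^{p/2-1}\int_{|z|=1}f(m+re^{B/2}z)\,dz .$$
Given $d_\theta(X)=t$, the direction $z$ has density proportional to the integrand, which is bounded above and away from zero. For $u\le G_\theta(t_1)$ it follows that
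$$Q_\theta(u)\asymp u^{2/p},\qquad Q_\theta'(u)\asymp u^{2/p-1},\qquad |Q_\theta''(u)|\le Cu^{2/p-2}. \tag{3}$$

The location and shape components of $\xi_\theta(x)$ are $r$ and $r^2$ times smooth functions of $(\theta,z)$. Both have mean zero for uniform $z$: the first is odd in $z$, and for the second this follows by differentiating $\det e^{-B}=1$. Thus $b_\theta(r^2)/r$ is a $C^1$ function of $(\theta,r)$ that vanishes at $r=0$. Therefore
$$|\xi_\theta(x)|\le C\sqrt t,\qquad|\partial_tb_\theta(t)|\le C,\qquad|\partial_\theta b_\theta(t)|\le C\sqrt t,\qquad|\kappa'_\theta(u)|\le Cu^{2/p-1}. \tag{4}$$

Differentiate the identity $E\int_{d_\theta(X)}^\infty\varphi=\int\varphi\, G_\theta$ for test functions $\varphi$ on $(0,t_1)$. This gives
$$\nabla_\theta G_\theta(t)=-b_\theta(t)G'_\theta(t),\qquad \nabla_\theta Q_\theta=\kappa_\theta,\qquad\nabla D(\theta)=\int\kappa_\theta\,d\nu. \tag{5}$$
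By (4), (5) and dominated convergence, $D$ is $C^2$ on $\Theta$. So far only part 2 of Condition F was used. By the other parts we may shrink $\Theta$ so that $D(\theta)-D(0)\asymp|\theta|^2$ on $\Theta$.

**Lemma 1** *Assume Condition F. If $H_j(\mathcal E)\to F(\mathcal E)$ uniformly over ellipsoids $\mathcal E$, then $D(\cdot,H_j)$ has minimizers for large $j$, and all of them tend to $0$.*

**Proof** There are $b<\beta$ and $a>0$ such that every slab of width $a$ has $F$-mass less than $b$. Otherwise a subsequence of shrinking slabs would converge to a hyperplane of mass at least $\beta$.

Take $b<b'<\beta$, so that $\nu([b',\beta])>0$. If $D(\theta,H_j)\le D(0)+1$, then $Q_{\theta,H_j}(b')\le C$. For large $j$ the ellipsoid $\{d_\theta\le C\}$ then has $F$-mass above $b$. So it meets a fixed ball and its shortest axis exceeds $a$. Since $\det e^B=1$, this confines $\theta$ to a fixed compact set.

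On compact sets,
$$\big|\sqrt{d_{\theta'}}-\sqrt{d_\theta}\big|\le C|\theta-\theta'|\big(1+\sqrt{d_\theta}\big), \tag{6}$$
and for small $|\theta-\theta'|$ the quantiles inherit this inequality. Hence $D(\cdot,H_j)$ is continuous. Also $D(0,H_j)\to D(0)$, so minimizers exist.

If minimizers $\theta_j$ converge to $\theta$, then (6) and left continuity give $\liminf Q_{\theta_j,H_j}(u)\ge Q_\theta(u)$. By Fatou's lemma $D(\theta)\le D(0)$, so $\theta=0$. ∎

Ellipsoids form a Vapnik–Chervonenkis class, so $\hat\theta_n\to0$ almost surely. Moreover, with probability tending to one, $d_{(i)}(\theta)<t_1$ for all $\theta\in\Theta$ and $i\le n\beta_1+1$. *In the proofs of Propositions 1 and 2 and their lemmas we therefore replace every sample distance by its minimum with $t_1$.*

For fixed $\theta$ we can then write $d_{(i)}=Q_\theta(U_{(i)})\wedge t_1$, with uniform order statistics $U_{(i)}$. For $i\le n\beta_1+1$ we have $P(U_{(i)}>\beta_2)\le Ce^{-cn}$.

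The function $D_n$ is Lipschitz on $\Theta$. At each fixed $\theta$ it is almost surely differentiable, with
$$\nabla D_n(\theta)=N_n(\theta)+M_n(\theta),\qquad N_n=\sum_jv_{R_j}\zeta_\theta(X_j),\qquad M_n=\sum_iv_i\,b_\theta(d_{(i)})1\{d_{(i)}<t_1\}.$$
Here $R_j$ is the rank of $d_\theta(X_j)$, and $\zeta_\theta=(\xi_\theta-b_\theta(d_\theta))1\{d_\theta<t_1\}$. By Fubini's theorem, an increment of $D_n$ is almost surely the integral of this gradient along the segment.

**Lemma 2** *Replace $\nu$ in $D_n$ and $D$ by any finite signed measure on $(0,\beta_1]$, and let $v_i^*$ be its total variation on $((i-1)/n,i/n]$. Uniformly in the measure and in $\theta\in\Theta$,*
$$\|\nabla D_n(\theta)-\nabla D(\theta)\|_k\le C\Big(\sum_iv_i^{*2}\rho_i^2\Big)^{1/2},\qquad |E\nabla D_n(\theta)-\nabla D(\theta)|\le C\sum_iv_i^*\rho_i^2i^{-1/2}.$$

**Proof** The beta distribution satisfies $\|nU_{(i)}/i-1\|_k\le Ci^{-1/2}$ for every $k$. In particular $\|d_{(i)}\|_k\le C\rho_i^2$.

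Given the truncated distances, the terms of $N_n$ are independent and centered. The term of rank $i$ is bounded by $Cv_i^*\sqrt{d_{(i)}}$. Hoeffding's and Minkowski's inequalities give $\|N_n\|_k^2\le C\sum v_i^{*2}\rho_i^2$.

By (4), $|\kappa_\theta(u)-\kappa_\theta(u')|\le C|u^{2/p}-u'^{2/p}|$. Also $|y^{2/p}-1|\le C(|y-1|+|y-1|^2)$ for $y\ge0$. Hence, for $u\le\beta_1$ and $i=\lceil nu\rceil$,
$$\big\|b_\theta(d_{(i)})1\{d_{(i)}<t_1\}-\kappa_\theta(u)\big\|_k\le C\rho_i^2i^{-1/2}. \tag{7}$$
The exponentially small contribution of $\{U_{(i)}>\beta_2\}$ is absorbed in this bound. Integrating and using (5) gives $\|M_n-\nabla D\|_k\le C\sum v_i^*\rho_i^2i^{-1/2}$.

The second claim follows because $EN_n=0$. The first follows by Cauchy–Schwarz, since $\sum_{i\le n}\rho_i^2/i\le C$. ∎

### Proof of Proposition 1

Put $\|h\|_*=\int|h|+(\int h^2u^{2/p})^{1/2}$. For a signed density $h$ we have
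$$n\sum_iv_i^{*2}\rho_i^2\le C\|h\|_*^2 .$$
For the terms $i\ge2$, and for $i=1$ when $p>2$, this is Cauchy–Schwarz. For $i=1$ and $p\le2$, use $n\rho_1^2\le1$.

Let $Z_n=\sqrt n(\nabla D_n-\nabla D)$. Then
$$\sup_{\theta\in\Theta}\|Z_n(\theta)\|_k\le C\|h\|_*,\qquad \|\psi(X)\|_2\le C\|h\|_*. \tag{8}$$
The first bound is Lemma 2. For the second, apply (4) to the first term of $\psi$. By Minkowski's inequality, the second term has norm at most $C\int|h|u^{2/p-1/2}\le C\|h\|_*$. Both terms are centered.

We claim that
$$\Big\|Z_n(\theta)-n^{-1/2}\sum_j\psi(X_j)\Big\|_2\to0\qquad\text{as }n\to\infty,\ \theta\to0. \tag{9}$$
Both terms are linear in $h$. By (8) and density in $\|\cdot\|_*$, it suffices to treat continuous $h$ with compact support in $(0,\beta)$.

For such $h$, conditional independence gives
$$nE\Big|N_n(\theta)-\frac1n\sum_jh\big(G_\theta(d_\theta(X_j))\big)\zeta_\theta(X_j)\Big|^2\le\frac Cn\sum_iE\big(nv_i-h(U_{(i)})\big)^2\to0 .$$
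For each $u$, the representation of Bahadur (1966) gives
$$U_{(\lceil nu\rceil)}-u=\frac1n\sum_j(u-1\{U_j\le u\})+o_P(n^{-1/2}).$$
It also holds in $L^2$, because higher moments are bounded. Apply the function $\kappa_\theta$, which is $C^1$ uniformly in $\theta$ near the support of $h$, and integrate against $h$. The bound (7) provides domination.

We obtain $Z_n(\theta)=n^{-1/2}\sum_j\psi_\theta(X_j)+o(1)$ in $L^2$, uniformly in $\theta$. Here $\psi_\theta$ is defined like $\psi$, with $d_\theta,G_\theta,Q_\theta,\xi_\theta,b_\theta,\kappa_\theta$ in place of their values at $0$. The $\psi_\theta$ are centered and uniformly bounded, and they converge pointwise to $\psi$ as $\theta\to0$. This proves (9).

Interpolating between (9) and (8) gives $\|Z_n(\theta)-Z_n(0)\|_k\to0$ in the same limit, for every $k$.

By (8) and (2),
$$E\sup_{|\theta|\le\delta}|D_n(\theta)-D_n(0)-D(\theta)+D(0)|\le C\delta/\sqrt n .$$
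The probability that $D_n(\theta)\le D_n(0)$ somewhere in the shell $\delta/2<|\theta|\le\delta$ is thus at most $C/(\delta\sqrt n)$. Summing over dyadic shells and using consistency gives $\hat\theta_n=O_P(n^{-1/2})$.

Now apply (2) to $D_n(\theta)-D(\theta)-n^{-1/2}\langle Z_n(0),\theta\rangle$ on balls of radius $M/\sqrt n$. Uniformly for $|\tau|\le M$,
$$n\{D_n(\tau/\sqrt n)-D_n(0)\}=\langle Z_n(0),\tau\rangle+\tfrac12\langle\tau,\Lambda\tau\rangle+o_P(1).$$
Hence $\sqrt n\,\hat\theta_n=-\Lambda^{-1}Z_n(0)+o_P(1)$, and (9) gives the first expansion.

It also follows that $D_n(\hat\theta_n)=D_n(0)+O_P(1/n)$. The argument for $M_n(0)$ applies to $D_n(0)$, with $Q_0$ in place of $\kappa_0$. The substitution $t=Q_0(u)$ turns the linear term into $\chi$, which gives the second expansion.

Finally, let $e_n=\sum_i|v_i-h(i/(n+1))/n|$. If $h$ has bounded variation, then $e_n=O(1/n)$. If $h$ is non-increasing and square integrable, then $e_n\le C\int_0^{1/n}h=o(n^{-1/2})$.

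The change of scores leaves the compactness step of Lemma 1 intact, and changes the objective by $o(1)$ on compact sets. So consistency is preserved. On $\Theta$ it adds a function whose supremum and Lipschitz constant are $O(e_n)$. This affects none of the conclusions above. ∎

### Proof of Proposition 2

Here $p\ge2$. Lemma 2 is too crude for rough weights. We will average the weights over blocks and control the remainder by the following bound on spacings.

**Lemma 3** *Fix $\theta\in\Theta$ and real numbers $s_i$. Then $S=\sum_{i\le n\beta_1}s_i(d_{(i+1)}-d_{(i)})$ satisfies*
$$\|S-ES\|_k^2\le C\sum_i a_i^2,\qquad a_i=|s_i|\rho_i^2/i .$$

**Proof** By Rényi's representation, $-\log(1-U_{(i)})=Y_i=\sum_{j\le i}E_j/(n-j+1)$, with independent standard exponentials $E_j$.

Let $\phi(y)=Q_\theta(1-e^{-y})$ for $y\le-\log(1-\beta_2)$. By (3), we can extend $\phi$ to a $C^2$ function on $(0,\infty)$ that is eventually constant and satisfies $|\phi^{(r)}(y)|\le Cy^{2/p-r}$ for $r=0,1,2$. Replace the spacings by $\Delta_i=\phi(Y_{i+1})-\phi(Y_i)$. This changes $S$ by at most $Ce^{-cn}\max|s_i|$ in $L^k$, which the asserted bound absorbs.

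Let the superscript $(j)$ indicate that $E_j$ is replaced by an independent copy. Then $\Delta_i^{(j)}=\Delta_i$ for $j>i+1$, and
$$\|\Delta_i-\Delta_i^{(i+1)}\|_k\le C\rho_i^2/i,\qquad \|\Delta_i-\Delta_i^{(j)}\|_k\le C\rho_i^2/i^2\quad(j\le i).$$
For $i$ above a constant depending on $k$, these follow from the bounds on $\phi'$ and $\phi''$, Hölder's inequality, and the negative moments of the gamma distribution. For the remaining $i$, use $\|\Delta_i\|_k\le C\rho_i^2$.

Hence $\|S-S^{(j)}\|_k\le C(a_{j-1}+\sum_{i\ge j}a_i/i)$, where $a_0=0$. Burkholder's inequality for the Doob martingale of $S$ gives $\|S-ES\|_k^2\le C\sum_j\|S-S^{(j)}\|_k^2$. We conclude by the dual Hardy inequality $\sum_j(\sum_{i\ge j}a_i/i)^2\le4\sum a_i^2$. ∎

On a nonempty block $I_l$ of length $\eta$ with $l\ge1$, the value $\rho_i$ varies by at most a factor $2$, and
$$|I_l|\asymp\max(1,\ \eta\, i/\rho_i),\qquad i\in I_l. \tag{10}$$

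Fix a dyadic $\delta\le\delta_0$, where $\delta_0$ is a small constant, and let $n$ be large. Let $\tilde\nu$ be the restriction of $\nu$ to the intervals $((i-1)/n,i/n]$ with $\rho_i\ge\delta$. Define $\tilde v_i,\tilde D_n,\tilde D,\tilde A_n$ from $\tilde\nu$. Put
$$W=\tilde D_n-\tilde D,\qquad\sigma=\delta A_n(\delta).$$

**Lemma 4** *On the ball $|\theta|\le\delta$ the following hold, uniformly in $\delta$.*

*(a) $\|W(\theta)-W(\theta')\|_k\le C\sigma(|\theta-\theta'|/\delta)^{1/2}$.*

*(b) $\sup_\theta|E[W(\theta)-W(0)]|=o(\sigma)$ as $n\to\infty$.*

*(c) $\operatorname{Var}(W(\theta^*)-W(0))\ge c\sigma^2$ for some $\theta^*$ in the ball.*

**Proof** (a) Choose a dyadic $\eta\le\delta$ with $\eta\le|\theta-\theta'|\le2\eta$. By (10), a nonempty $\eta$-block inside a $\delta$-block with $l\ge1$ contains at least a fraction $c\eta/\delta$ of its indices. Since the weights are nonnegative,
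$$\tilde A_n(\eta)\le C(\delta/\eta)^{1/2}A_n(\delta).$$
It therefore suffices to bound the increment by $C\eta\tilde A_n(\eta)$.

Cauchy–Schwarz over the $\eta$-blocks gives, for $0<a\le1$,
$$\sum_{i\le an}\tilde v_i\rho_i^2i^{-1/2}\le C\tilde A_n(\eta)\Big(\sum_{i\le2^pan}\rho_i^2/i\Big)^{1/2}\le Ca^{1/p}\tilde A_n(\eta). \tag{11}$$
With $a=1$ and Lemma 2, this bounds the mean of the increment.

For the centered increment, write $\tilde v_i=\bar v_i+(\tilde v_i-\bar v_i)$, where $\bar v_i$ is the average of $\tilde v$ over the $\eta$-block of $i$. We have $\sum\bar v_i^2\rho_i^2\le C\tilde A_n(\eta)^2$, so Lemma 2 handles the weights $\bar v_i$.

Summation by parts gives
$$\sum_i(\tilde v_i-\bar v_i)d_{(i)}=\sum_is_i(d_{(i+1)}-d_{(i)}),\qquad s_i=\sum_{j>i}(\tilde v_j-\bar v_j).$$
Here $s_i=0$ unless $i$ and $i+1$ lie in the same block $I_l$, $l\ge1$. In that case $|s_i|\le\sum_{j\in I_l}\tilde v_j$, and $|I_l|\le C\eta\, i/\rho_i$ because $|I_l|\ge2$. Therefore
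$$\sum_is_i^2\rho_i^4/i^2\le C\eta^2\tilde A_n(\eta)^2 .$$
Applying Lemma 3 at $\theta$ and at $\theta'$ completes the proof of (a).

(b) By (7) and (11) with $\eta=\delta$, the indices $i\le an$ contribute at most $Ca^{1/p}A_n(\delta)$ to $|E\nabla W|$.

For $i>an$, the variable in (7) has mean $o(n^{-1/2})$, uniformly in $u$ and $\theta$. Indeed, $\kappa_\theta$ is uniformly $C^1$ on $[a/2,\beta_2]$, and $EU_{(i)}-u=O(1/n)$. By (11), these indices contribute $o(A_n(\delta))$. Integrate along the segment from $0$ to $\theta$, let $n\to\infty$, and then let $a\downarrow0$.

(c) Markov's inequality gives $P(U_{(i)}\ge i/2n)\ge1/2$. By (3), there is thus a constant $c_0\le1$ such that
$$P\big(4c_0^2\rho_i^2\le d_{(i)}(\theta)\le Q_\theta(\beta_2)\big)\ge1/3\qquad(\theta\in\Theta,\ i\le n\beta_1). \tag{12}$$
Take $\theta^*=(\ell e,0)$, where $|e|=1$ and $\ell=c_0\delta$. In the rest of this proof, blocks have length $\delta$ and ranks $R_j$ refer to $\theta^*$.

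Let $\mathcal R$ be the σ-field generated by the $|X_j|^2\wedge t_1$. Given $\mathcal R$, the observations are independent and $W(0)$ is constant. Bessel's inequality gives
$$\operatorname{Var}(W(\theta^*)-W(0))\ge E\sum_j\operatorname{Var}\big(E[\tilde D_n(\theta^*)\mid\mathcal R,X_j]\ \big|\ \mathcal R\big). \tag{13}$$

Suppose $|X_j|^2<t_1$, and put $z_j=e^TX_j/|X_j|$. Since $d_{\theta^*}(X_j)=|X_j|^2-2\ell|X_j|z_j+\ell^2$, the inner conditional expectation in (13) is a non-increasing Lipschitz function $y_j(z_j)$. For almost every $z$,
$$-y_j'(z)=2\ell|X_j|\,E\big[\tilde v_{R_j}1\{d_{\theta^*}(X_j)<t_1\}\mid\mathcal R,z_j=z\big].$$
Given $\mathcal R$, the events $z_j>1/2$ and $z_j<-1/2$ have probabilities bounded below. Since $p\ge2$, the variable $z_j$ has a bounded density on $[-1/2,1/2]$. So the conditional standard deviation of $y_j(z_j)$ is at least
$$c\{y_j(-\tfrac12)-y_j(\tfrac12)\}\ge c\delta\sum_la_{jl},\qquad a_{jl}=E\big[\,|X_j|\,\tilde v_{R_j}1\{R_j\in I_l,\ X_j\in\mathcal B\}\mid\mathcal R\big],$$
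where
$$\mathcal B=\{x:\ |x|^2<t_1,\ d_{\theta^*}(x)<t_1,\ |e^Tx|\le|x|/2\}.$$
Let $n_l=\#\{j:a_{jl}>0\}$. We use $(\sum_la_{jl})^2\ge\sum_la_{jl}^2$ and then Cauchy–Schwarz. The right side of (13) is at least
$$c\delta^2\sum_l\frac{(E\sum_ja_{jl})^2}{En_l}, \tag{14}$$
where the sum runs over the blocks of positive $\tilde\nu$-weight.

To bound the numerator, write the observation of rank $i$ as $x=\ell e+rz$ with $|z|=1$. If $\tilde v_i>0$, then on the event in (12) we have $r\ge2c_0\rho_i\ge2\ell$. With conditional probability at least $c$, the value $e^Tz$ lies in $[-\ell/r,\,1/4-\ell/r]$. In that case $0\le e^Tx\le r/4$ and $|x|\ge r/2$, so $x\in\mathcal B$ when $\delta_0$ is small. Hence
$$E\sum_ja_{jl}\ge c\sum_{i\in I_l}v_i\rho_i .$$

To bound the denominator, let $r_{(i)}=\sqrt{d_{(i)}(0)}$, and let $i_-$ and $i_+$ be the ends of $I_l$. Moving the center by $\ell$ changes every radius, and every ordered radius, by at most $\ell$. Thus $a_{jl}>0$ requires
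$$r_{(i_-)}-2\ell\le|X_j|\le r_{(i_+)}+2\ell,\qquad |X_j|^2<t_1.$$
Condition on $r_{(i)}=r<\sqrt{t_1}$. The expected number of radii in $[r-2\ell,r)$ is at most $C(i-1)\ell/r$. The expected number of radii below $\sqrt{t_1}$ in $(r,r+2\ell]$ is at most $Cn\ell(r+\ell)^{p-1}$.

For $i\ge2$ we have $E[1/r_{(i)}]\le C/\rho_i$, by (3) and $EU_{(i)}^{-1}=n/(i-1)$. So both counts have expectation at most $C\delta\, i/\rho_i$ for $i\in I_l$. The event $r_{(i_+)}=\sqrt{t_1}$ is exponentially rare. By (10), $En_l\le C|I_l|$. Inserting both bounds in (14) proves (c). ∎

We now finish the proof of Proposition 2.

*The sequence $\delta_n$.* The dyadic partitions are nested, so $A_n$ is non-increasing. It vanishes for $\eta>1$ and has a positive limit as $\eta\downarrow0$, so $\delta_n$ is well defined. For fixed $\eta$ the block sizes tend to infinity, so $A_n(\eta)\to0$. Thus $\delta_n\to0$.

*The omitted ranks.* For $L\ge1$, let $\Omega_L$ be the event that $d_{(i)}(0)\le L\rho_i^2$ for all $i$. The binomial bound $P(U_{(i)}>yi/n)\le e^{-yi/8}$, valid for $y\ge2$, shows that $P(\Omega_L)\to1$ as $L\to\infty$, uniformly in $n$.

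The ranks with $\rho_i<\delta$ have total weight at most $\nu((0,\delta^p])$. By (3) and (6), on $\Omega_L$ and for $|\theta|\le\delta$,
$$D_n(\theta)-D_n(0)=D(\theta)-D(0)+W(\theta)-W(0)+O\big(L\delta^2\nu((0,\delta^p])\big). \tag{15}$$
For fixed $L$, the last term is $o(\delta^2)$ as $\delta\to0$.

*Upper bound.* Let $\delta\ge\delta_n$ be dyadic and below a small constant depending on $L$. By (15), Lemma 4(a) and (2), the probability that $\Omega_L$ occurs and that $D_n(\theta)\le D_n(0)$ for some $\delta/2<|\theta|\le\delta$ is at most
$$CA_n(\delta)/\delta\le C\delta_n/\delta .$$
Summing over $\delta\ge M\delta_n$ and using consistency gives $\hat\theta_n=O_P(\delta_n)$.

*Lower bound.* Take $\delta=a\delta_n$, with $a\le1/2$ dyadic. Then $A_n(\delta)\ge A_n(\delta_n/2)>\delta_n/2$, so $\delta^2\le2a\sigma$.

Let $Y$ be $W(\theta^*)-W(0)$ minus its mean. Lemma 4 gives $\|Y\|_2\ge c\sigma$ and $\|Y\|_4\le C\sigma$. By Hölder's inequality,
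$$E\max(-Y,0)=\tfrac12E|Y|\ge\frac{\|Y\|_2^3}{2\|Y\|_4^2}\ge c\sigma .$$
The Paley–Zygmund inequality and Lemma 4(b) yield a constant $c_1>0$, independent of $a$, such that for large $n$
$$P\big(W(\theta^*)-W(0)\le-3c_1\sigma\big)\ge3c_1 .$$
On the other hand, Lemma 4(a) and (2) give
$$E\sup_{|\theta|\le\varepsilon\delta}|W(\theta)-W(0)|\le C\sqrt\varepsilon\,\sigma .$$
Choose $\varepsilon$ so that this supremum exceeds $c_1\sigma$ with probability at most $c_1$. Choose $L$ with $P(\Omega_L)\ge1-c_1$. Choose $a$ so small that, for large $n$, the remaining terms in (15) are at most $c_1\sigma/2$ in absolute value.

With probability at least $c_1$, we then have $D_n(\theta^*)<D_n(\theta)$ for all $|\theta|\le\varepsilon\delta$. Hence $\liminf P(|\hat\theta_n|>\varepsilon a\delta_n)\ge c_1$.

*Necessity of Condition W.* Suppose $\sqrt n\,\delta_n$ is bounded along a subsequence. For each $\delta_n$-block with $l\ge1$, spread its weight uniformly over the intervals $((i-1)/n,i/n]$, $i\in I_l$. The resulting step functions $h_n$ satisfy
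$$\int h_n^2u^{2/p}\,du\le CnA_n(\delta_n)^2\le Cn\delta_n^2\le C .$$
Since $\delta_n\to0$, we have $\int\varphi h_n\to\int\varphi\,d\nu$ for continuous $\varphi$ with compact support in $(0,1)$. Therefore $|\int\varphi\,d\nu|^2\le C\int\varphi^2u^{-2/p}du$. The Riesz representation theorem gives Condition W.

The equivalences now follow from the lower bound and Proposition 1. ∎

### Proof of Proposition 3

For $\theta\ne0$ and $t>0$, the sets $\{d_\theta\le t\}$ and $\{d_0\le t\}$ are distinct ellipsoids of equal volume. Since $g$ is strictly decreasing, $G_\theta(t)<G_0(t)$. Thus $Q_\theta>Q_0$ on $(0,1)$, and $0$ is the unique minimizer. The hyperplane condition and part 2 of Condition F are clear.

Given $d_\theta(X)=t$, the density of $z$ relative to the uniform distribution is
$$1+\lambda(t)\langle\xi_0(\sqrt t\,z),\theta\rangle+o(|\theta|).$$
Since $\xi_\theta$ has mean zero for uniform $z$, we get $b_0=0$ and
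$$\partial_\theta b_\theta(t)\big|_{\theta=0}=\lambda(t)\,E\big[\xi_0\otimes\xi_0\ \big|\ |X|^2=t\big].$$
For uniform $z$ and $\operatorname{tr}B=0$, we have $E(m^Tz)^2=|m|^2/p$ and $E(z^TBz)^2=2\operatorname{tr}B^2/(p(p+2))$. The cross moment vanishes. Differentiating (5) gives the stated $\Lambda$, which is positive definite. ∎

### Proof of Proposition 4

Let $\|H-F\|\le\varepsilon$. We first expand the objective as $(\varepsilon,\theta)\to0$, uniformly in $H$.

For $u\le\varepsilon$ we have $Q_{0,H}(u)\le Q_0(2\varepsilon)\le C\varepsilon^{2/p}$. By (6), these $u$ contribute at most
$$C\,\nu((0,\varepsilon])\,|\theta|\,(\varepsilon^{1/p}+|\theta|)=o(\varepsilon|\theta|+|\theta|^2)$$
to $|D(\theta,H)-D(0,H)|$. Here we used integrability of $h$ for $p=1$, and $h(u)=o(u^{-1/p})$ for $p\ge2$. Their contribution to $D(0,H)$ and to $D(0)$ is $o(\varepsilon)$.

Put $h_\varepsilon=h1_{(\varepsilon,1)}$. By Fubini's theorem,
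$$\int Q_{\theta,H}\,h_\varepsilon\,du=\int_0^\infty\int_{G_{\theta,H}(t)}^1h_\varepsilon(u)\,du\,dt. \tag{16}$$
The increment of (16) from $0$ to $\theta$ is therefore $\int\bar w\,(G_{0,H}-G_{\theta,H})\,dt$, where
$$\bar w(t)=\int_0^1h_\varepsilon\big((1-s)G_{0,H}(t)+sG_{\theta,H}(t)\big)\,ds .$$

The function $\bar w$ vanishes for $t\ge t_1$. It tends to $w$ locally uniformly away from $0$ and from the jumps. For $t\le t_1$, the argument of $h_\varepsilon$ is at least $ct^{p/2}-\varepsilon$. Whenever that argument exceeds $\varepsilon$, it is thus at least $ct^{p/2}/2$. So $\sqrt t\,\bar w(t)$ is bounded and tends to $0$ as $t\downarrow0$, uniformly in $H,\theta,\varepsilon$.

By (4), (5) and $b_0=0$, we have $|G_0(t)-G_\theta(t)|\le C|\theta|^2t^{(p-1)/2}$ and
$$G_0(t)-G_\theta(t)=\tfrac12G_0'(t)\big\langle\theta,\ \partial_\theta b_\theta(t)|_{\theta=0}\,\theta\big\rangle+o(|\theta|^2).$$
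Write $H=F+(H-F)$. Dominated convergence for the first part and Fubini's theorem for the second give
$$D(\theta,H)-D(0,H)=\tfrac12\langle\theta,\Lambda\theta\rangle+\int J\,d(H-F)+o(|\theta|^2+\varepsilon|\theta|), \tag{17}$$
where
$$J(x)=\int_{d_0(x)}^{d_\theta(x)}\bar w(t)\,dt=\int_{|x|}^{\sqrt{d_\theta(x)}}2r\,\bar w(r^2)\,dr .$$
By (6), $|J|\le C|\theta|$. Lemma 1 and (17) now show that $|\theta(H)|\le C\varepsilon$ and $D(\theta(H),H)=D(0,H)+O(\varepsilon^2)$.

Compare (16) for $H$ and for $F$ at $\theta=0$. The same domination argument gives
$$D(0,H)-D(0)=-\int w\,(G_{0,H}-G_0)\,dt+o(\varepsilon)=\int\chi\,dH+o(\varepsilon). \tag{18}$$

*Parts (a) and (b).* Off the jump spheres,
$$J(x)=w(|x|^2)\langle\xi_0(x),\theta\rangle+o(|\theta|),$$
where the first term is read as $0$ at $x=0$. If $h$ has no jump, this holds uniformly in $x$. Indeed, $r\bar w(r^2)$ then converges uniformly to the uniformly continuous function $rw(r^2)$.

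We use this uniformity in (b) and dominated convergence in (a). In both cases, uniformly for $|\theta|\le M\varepsilon$, the right side of (17) equals
$$\tfrac12\langle\theta,\Lambda\theta\rangle+\Big\langle\theta,\int w(|x|^2)\xi_0(x)\,dH(x)\Big\rangle+o(\varepsilon^2).$$
Hence $\theta(H)=-\Lambda^{-1}\int w\,\xi_0\,dH+o(\varepsilon)$. Together with (18), this proves (a) and (b).

*Part (c).* Let $h$ have one-sided limits $h_-\ne h_+$ at $u_0$. Put $t_0=Q_0(u_0)$ and $x_0=\sqrt{t_0}\,e$, with $|e|=1$. Let $K_\varepsilon$ be uniform on the ball with center $x_0+2\varepsilon^2e$ and radius $\varepsilon^2$, and let $H_\varepsilon=(1-\varepsilon)F+\varepsilon K_\varepsilon$.

Suppose that $\mu$ has a Fréchet derivative $L$. Applying (a) to each fixed $K_\varepsilon$ gives $L(K_\varepsilon-F)=\int IF_\mu\,dK_\varepsilon$. Since $K_\varepsilon$ lies just outside the jump sphere, it follows that
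$$\mu(H_\varepsilon)/\varepsilon\to h_+x_0/\gamma_1. \tag{19}$$

We now compute the limit points directly. Put $\theta=\varepsilon\tau$ with $\tau$ bounded, and $y=\langle\xi_0(x_0),\tau\rangle$. On the support of $K_\varepsilon$,
$$d_0=t_0+O(\varepsilon^2),\qquad d_\theta=t_0+\varepsilon y+O(\varepsilon^2).$$
Let $t=t_0+\varepsilon s$, with $s$ between $0$ and $y$ and at distance more than $C\varepsilon$ from both. Then one of the sets $\{d_0\le t\}$ and $\{d_\theta\le t\}$ contains the support of $K_\varepsilon$, and the other misses it. Also $G_\theta(t)=G_0(t)+O(\varepsilon^2)$. So $\bar w(t)$ is the average of $h$ over an interval of length $\varepsilon+o(\varepsilon)$ that starts at
$$u_0+\varepsilon\big(G_0'(t_0)s-u_0\big)+o(\varepsilon).$$
Hence $\bar w(t)=\omega(s)+o(1)$, where
$$\omega(s)=h_++(h_--h_+)\min\big\{1,\ \max\big(0,\ u_0-G_0'(t_0)s\big)\big\}\ge0 .$$

Since $\int J\,dF=o(\varepsilon)$, (17) gives, locally uniformly in $\tau$,
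$$\varepsilon^{-2}\{D(\varepsilon\tau,H_\varepsilon)-D(0,H_\varepsilon)\}\to\tfrac12\langle\tau,\Lambda\tau\rangle+\int_0^{\langle\xi_0(x_0),\tau\rangle}\omega(s)\,ds .$$
Every limit point $\tau^*$ of the bounded family $\theta(H_\varepsilon)/\varepsilon$ minimizes this $C^1$ function. With $y^*=\langle\xi_0(x_0),\tau^*\rangle$, it therefore satisfies
$$\tau^*=-\omega(y^*)\Lambda^{-1}\xi_0(x_0).$$
This forces $y^*\le0$, so $|\omega(y^*)-h_+|\ge u_0|h_--h_+|>0$. The location component of $\tau^*$ is $\omega(y^*)x_0/\gamma_1$, which contradicts (19). ∎
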